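# THE SHARP CONTRACTION THRESHOLD OF A FUNCTIONAL EQUATION WITH POLYNOMIAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Ancellin proved that a real polynomial $H$ solves a contractive functional equation with piecewise linear data, provided the number $m$ of subintervals exceeds a threshold depending on $H$. We show that a single contraction serves all polynomials of degree at most $n$ as soon as $m>\frac1\pi n^2(\log n+3)$. The constant $1/\pi$ is optimal, and the order $n^2\log n$ is necessary even for an equation adapted to one polynomial. We also treat non uniform subdivisions, and prove the conjecture of Després and Ancellin that a larger set of basis functions improves the contraction constant.

2020 *Mathematics Subject Classification.* 65Q20, 41A17, 41A44.

*Keywords.* Functional equation, contraction, polynomial inequalities, Neural Networks.

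## 1. Introduction

The parabola $x(1-x)$ is the sum of a series of Takagi type [7], and this fact underlies many approximation results for deep ReLU networks [12, 2]. Després and Ancellin [6, Theorem 2.1] extended the mechanism to every polynomial $H$. On a sufficiently fine uniform subdivision of $[0,1]$, they obtain an identity $H=e_0+\sum\beta_i\,H\circ e_i$ with piecewise linear functions $e_i$ and with $\sum|\beta_i|<1$. Their coefficients $\beta_i$ depend on $H$. Their threshold is estimated through the inverse of a matrix which degenerates with the leading coefficient of $H$, so the proof gives no bound in terms of the degree.

The equation is discussed further in [4, Chapter 3] and is the basis of a training algorithm in [5]. Huang and Zhang [8] recently studied the case where a single piecewise linear map provides both the source term and the composition. They show that the $C^3$ solutions are then at most quadratic, and they find the optimal factor $1/4$. For the general equation we know of no earlier estimate of the threshold in terms of the degree, from above or from below.

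This work improves the theorem of [6] in three respects: a) the coefficients $\beta_i$ and the basis functions $e_i$, $i\ge1$, are the same for all polynomials of degree at most $n$; b) the best threshold for such an equation is determined, and equals $\frac1\pi n^2\log n+O(n^2)$; c) in the worst case, adapting the equation to $H$ gains asymptotically at most a factor $2$. The same method handles other subdivisions and the larger set of basis functions proposed in [6, Section 4].

Several ingredients are classical. The reduction to one problem per subinterval comes from [6]. The duality between minimal weights and polynomial inequalities is found in [10], and in [3] for numerical differentiation. Our interpolation formula is in the spirit of that of M. Riesz [9], and it is built on the dilated Chebyshev polynomial which Schur [11] used for polynomials vanishing at both endpoints. The new points are the reduction to an extremal problem for polynomials on a square, and the asymptotic solution of that problem.

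## 2. A universal contractive functional equation

Let $I=[0,1]$, let $\|\cdot\|$ be the maximum norm, and let $P^n$ be the space of real polynomials of degree at most $n$. Throughout, $n\ge2$, logarithms are natural, and $C$ denotes positive absolute constants which may change from line to line.

Take a subdivision $0=x_0<\dots<x_m=1$ with $m\geq2$. Let $V$ be the space of continuous functions which are affine on each subinterval, and set
$$F=\{u\in V:\ u(I)\subset I\},\qquad E=\{u\in F:\ u\text{ is non constant on exactly one subinterval}\}.$$
For the uniform subdivision $x_j=jh$, $h=1/m$, these sets are written $V_h$, $F_h$, $E_h$ as in [6].

A *system* in $E$ (or in $F$) is a finite family $(\beta_i,e_i)_{1\le i\le r}$ with $\beta_i\in\mathbb R$ and $e_i\in E$ (or $e_i\in F$). It is *exact* for $H$ if there is $e_0\in V$ such that
$$H=e_0+\sum_{i=1}^r\beta_i\,H\circ e_i\quad\text{on }I.\tag{2.1}$$
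Its *constant* is $K=\sum|\beta_i|$, and it is *contractive* if $K<1$.

**Problem 1.** *Find a contractive system in $E_h$ which is exact on $P^n$, that is, exact for every $H\in P^n$.*

Here are two elementary examples. Let $e_j$ rise from $0$ to $1$ on the $j$-th subinterval and take $\beta_j=h^2$. This system has $K=1/m$ and is exact on $P^2$. Alternatively, let $e_j$ be the projection of $I$ onto the $j$-th subinterval and take $\beta_j=1$. This system is exact in every degree, but $K=m$.

Let $K_m(H)$ be the infimum of the constants of the systems in $E_h$ which are exact for $H$. The threshold $m_*(H)$ of [6] is the least integer $\ge2$ such that $K_m(H)<1$ for all $m\ge m_*(H)$. Define $K_m(P^n)$ and $m_*(P^n)$ in the same way with systems exact on $P^n$. Finally, let $T_n$ be the Chebyshev polynomial and put $S_n(x)=T_n(1-2x)$.

**Theorem 2.1.** *a) For every $m\ge2$ there is a system in $E_h$, exact on $P^n$, with $r\le2m(n-1)$ and*
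$$K\le\frac{n^2(\log n+3)}{\pi m}.\tag{2.2}$$
*One can have $r\le m(n-1)$, the number used in [6], if the right hand side is multiplied by $4$.*

*b) If $m\ge n^2/10$, then*
$$K_m(P^n)\ge\frac{n^2(\log n-C)}{\pi m},\qquad K_m(S_n)\ge\frac{n^2(\log n-C)}{2\pi m}.\tag{2.3}$$

*c) If $m<n^2/10$, then $K_m(P^n)\ge K_m(S_n)\ge1$.*

*Consequently*
$$m_*(P^n)=\frac1\pi n^2\log n+O(n^2)$$
*and*
$$\frac{n^2(\log n-C)}{2\pi}\le\max_{H\in P^n}m_*(H)\le\frac{n^2(\log n+3)}{\pi}+1 .$$

We use three classical results.

- *Bernstein's inequality* [1]. A trigonometric polynomial $q$ of degree at most $n$ satisfies $\|q'\|\le n\|q\|$. Hence $|p'(x)|\le n\|p\|/\sqrt{x(1-x)}$ for $p\in P^n$ and $0<x<1$.
- *The Markov inequalities* [1]. For $p\in P^n$ one has $\|p^{(k)}\|\le|S_n^{(k)}(0)|\,\|p\|$ on $I$. For $k=1,2,3$ the factors are $2n^2$, $\frac43n^2(n^2-1)$ and $\frac8{15}n^2(n^2-1)(n^2-4)$.
- *The representation theorem* [10]. Let $W$ be a space of dimension $d$ of real continuous functions on a compact set, with the maximum norm. Every linear form $L$ on $W$ can be written $Lf=\sum w_if(y_i)$, with at most $d$ terms and with $\sum|w_i|=\|L\|$.

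The lemmas below hold for any subdivision. They concern a local problem posed in the following space of polynomials on the square $I^2$:
$$\mathcal Q_n=\{(b-a)^2R(a,b):\ R\text{ is a real polynomial of total degree}\le n-2\}.$$

**Problem 2.** *Given $0\le x<x'\le1$, find finitely many $(\beta_i,a_i,b_i)\in\mathbb R\times I\times I$ such that*
$$Q(x,x')=\sum_i\beta_iQ(a_i,b_i)\qquad\text{for all }Q\in\mathcal Q_n.$$

The *cost* of a solution is $\sum|\beta_i|$, and $\kappa_n(x,x')$ is the infimum of the costs. The single term $(1,x,x')$ is a solution of cost $1$. Note that $\kappa_n$ is non decreasing in $n$, and that $|Q(x,x')|\le\kappa_n(x,x')\|Q\|$ for $Q\in\mathcal Q_n$.

**Lemma 2.1.** *A system in $F$ is exact on $P^n$ if and only if*
$$Q(x_j,x_{j+1})=\sum_i\beta_i\,Q\big(e_i(x_j),e_i(x_{j+1})\big)\qquad(Q\in\mathcal Q_n,\ 0\le j<m).\tag{2.4}$$
*Solutions of Problem 2 on all subintervals assemble into a system in $E$ exact on $P^n$, without increase of the total cost or of the number of terms. The infimum of the constants of the systems in $E$ exact on $P^n$ is $\sum_j\kappa_n(x_j,x_{j+1})$.*

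*Proof.* The continuous function $H-\sum\beta_iH\circ e_i$ lies in $V$ if and only if its second derivative vanishes inside each subinterval. Put $x=(1-y)x_j+yx_{j+1}$ and differentiate twice in $y$. The condition becomes (2.4) for the polynomials
$$Q(a,b)=(b-a)^2H''\big((1-y)a+yb\big),\qquad H\in P^n,\ 0<y<1.$$
These span $\mathcal Q_n$. Indeed the functions $(1-y)^{d-l}y^l$, $0\le l\le d$, are linearly independent, so the powers $((1-y)a+yb)^d$ span the homogeneous polynomials of degree $d$.

Every $Q\in\mathcal Q_n$ vanishes for $a=b$. So a function of $E$ contributes to (2.4) for one index $j$ only, and the $m$ conditions are independent instances of Problem 2. Conversely, in a solution on $[x_j,x_{j+1}]$, discard the terms with $a_i=b_i$. To each remaining term associate the function of $E$ equal to $a_i$ on $[0,x_j]$ and to $b_i$ on $[x_{j+1},1]$. □

Set $X(t)=(1-\cos t)/2$, so that $S_n(X(t))=\cos nt$. The *angles* $(\theta,\tau)$ of an interval $[x,x']$ are defined by
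$$x=X(\theta-\tau),\qquad x'=X(\theta+\tau),\qquad0\le\theta-\tau<\theta+\tau\le\pi.$$
They satisfy
$$x'-x=\sin\theta\sin\tau,\qquad2\tau=\int_x^{x'}\frac{dz}{\sqrt{z(1-z)}}.\tag{2.5}$$
The angles of $[x_j,x_{j+1}]$ are written $(\theta_j,\tau_j)$.

With $\alpha=\pi/(2n)$, define
$$\varphi_n(t)=-T_n(\cos\alpha\cos t),\qquad t_k=\arccos\frac{\cos(k\pi/n)}{\cos\alpha}\quad(1\le k\le n-1).$$
Then $|\varphi_n|\le1$, the function $\varphi_n$ has double zeros at $0$ and $\pi$, and $\varphi_n(t_k)=(-1)^{k-1}$. The $t_k$ increase from $t_1\in(0,\pi/2]$ to $t_{n-1}=\pi-t_1$. Let $\ell_k\in P^{n-2}$ be the Lagrange basis for the nodes $\cos t_k$.

**Lemma 2.2.** *Let $q$ be a real trigonometric polynomial of degree at most $n$ with $q=q'=0$ at $0$ and at $\pi$. For $0\le\tau\le t_1$ one has*
$$q(\tau)=\sum_{k=1}^{n-1}\sum_\pm\beta_k^\pm\,q(\pm t_k),\qquad\beta_k^\pm=\frac{\sin^2\tau}{2\sin^2t_k}\Big(1\pm\frac{\sin\tau}{\sin t_k}\Big)\ell_k(\cos\tau),\tag{2.6}$$
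*and $\sum|\beta_k^\pm|=\varphi_n(\tau)\le n^2\tau^2/\pi$. Moreover $n^2t_1^2/\pi\ge1$, so that $|q(\tau)|\le n^2\tau^2\|q\|/\pi$ for all $\tau\ge0$.*

*Proof.* Separating the even and odd parts of $q$ gives
$$q(t)=\sin^2t\,\big(A(\cos t)+\sin t\,B(\cos t)\big),\qquad A,B\in P^{n-2}.$$
Hence
$$\sum_\pm\beta_k^\pm q(\pm t_k)=\sin^2\tau\,\big(A(\cos t_k)+\sin\tau\,B(\cos t_k)\big)\ell_k(\cos\tau),$$
and (2.6) follows by Lagrange interpolation of $A$ and $B$.

For $\tau\le t_1$ one has $0\le\sin\tau\le\sin t_k$ and $(-1)^{k-1}\ell_k(\cos\tau)\ge0$. Therefore $|\beta_k^\pm|=\beta_k^\pm\varphi_n(\pm t_k)$. Formula (2.6) with $q=\varphi_n$ gives $\sum|\beta_k^\pm|=\varphi_n(\tau)$.

Define $\omega\in[\alpha,\pi/2]$ by $\cos\omega=\cos\alpha\cos\tau$. Then
$$(\omega-\alpha)\sin\alpha\le\cos\alpha-\cos\omega\le\tfrac12\tau^2\cos\alpha,$$
so
$$\varphi_n(\tau)=\sin\big(n(\omega-\alpha)\big)\le\tfrac12n\tau^2\cot\alpha\le n^2\tau^2/\pi.$$
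At $\tau=t_1$ this reads $1\le n^2t_1^2/\pi$. The bound on $|q(\tau)|$ follows from (2.6) for $\tau\le t_1$, and is trivial for $\tau>t_1$. □

**Lemma 2.3.** *Problem 2 has*

*(i) a solution with at most $2(n-1)$ terms and cost at most $n^2\tau^2/\pi$;*

*(ii) a solution with at most $n-1$ terms and cost at most $\min\big(4n^2\tau^2/\pi,\ \frac23n^4(x'-x)^2\big)$.*

*Proof.* (i) If $\tau>t_1$, take the solution of cost $1$. Otherwise, for $Q\in\mathcal Q_n$, consider $q(t)=Q(X(\theta-t),X(\theta+t))$. It has degree at most $n$ and contains the factor $\sin^2\theta\sin^2t$. By Lemma 2.2, the triples
$$\big(\beta_k^\pm,\ X(\theta\mp t_k),\ X(\theta\pm t_k)\big),\qquad1\le k\le n-1,\tag{2.7}$$
form a solution of cost $\varphi_n(\tau)$.

(ii) The space $W=\{p\in P^n:\ p(x)=p'(x)=0\}$ has dimension $n-1$, and contains $Q(x,\cdot)$ for every $Q\in\mathcal Q_n$. For $p\in W$, the Taylor formula and the Markov inequality give $|p(x')|\le\frac23n^4(x'-x)^2\|p\|$. Lemma 2.2 in degree $2n$, applied to $q(t)=p(X(\theta-\tau+2t))$, gives $|p(x')|\le4n^2\tau^2\|p\|/\pi$. The representation theorem for the form $p\mapsto p(x')$ now provides the solution, with all $a_i$ equal to $x$. □

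The solution (2.7) only uses points of one curve in the square. The next lemma shows that, for short intervals away from the endpoints, the rest of the square brings asymptotically no gain.

**Lemma 2.4.** *One has*
$$\kappa_n(x,x')\ge\frac{n^2\tau^2}\pi\Big(1-\frac C{\sqrt{n\sin\theta}}-Cn^2\tau^2\Big).$$

*Proof.* Put $s=n\sin\theta$. We may assume $s\ge100$ and $n\tau\le1$, since otherwise the right hand side is negative for $C\ge10$. Set
$$k=\lceil n/\sqrt s\,\rceil\le2n/\sqrt s,\qquad d=\lfloor n/2\rfloor,\qquad N=2(d-k+1),\qquad\chi(t)=\Big(\frac{\sin kt}{k\sin t}\Big)^2.$$
Then $N\le n$ and $N-1\ge n-2k\ge n(1-4/\sqrt s)$. The Fejér kernel $\chi$ satisfies $0\le\chi\le1$ and $\chi(0)=1$. The functions $\chi$ and $\varphi_N$ are polynomials in $\sin^2t$, of degrees $k-1$ and $N/2$. Define
$$G(u,t)=\varphi_N(t)\chi(t)\big(1-\chi(u)\big)+\varphi_N(u)\chi(u)\big(1-\chi(t)\big).$$
One has $|G|\le\chi(t)(1-\chi(u))+\chi(u)(1-\chi(t))\le1$.

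We first show that $G$ comes from an element of $\mathcal Q_n$. It is a symmetric polynomial in $Y=\sin^2u$ and $Z=\sin^2t$, of degree at most $d$ in each variable, and it vanishes for $Z=0$. So $G/(YZ)$ is a linear combination of the polynomials $(YZ)^i(Y^l+Z^l)$ with $i+l\le d-1$. It is therefore a polynomial of total degree at most $d-1$ in $YZ$ and $Y+Z$. For $a=X(u-t)$ and $b=X(u+t)$ one has
$$YZ=(b-a)^2,\qquad Y+Z=1-(1-2a)(1-2b).$$
Hence $G(u,t)=Q(a,b)$ with $Q\in\mathcal Q_{2d}\subset\mathcal Q_n$. Every point of $I^2$ is of this form, so $\|Q\|\le1$ and
$$\kappa_n(x,x')\ge Q(x,x')=G(\theta,\tau).$$

It remains to estimate $G(\theta,\tau)$. The function $\varphi_N$ is even, vanishes at $0$, and satisfies
$$\frac12\varphi_N''(0)=\frac N2\cot\frac\pi{2N}\ge\frac{N^2-\pi^2/8}\pi\ge\frac{(N-1)^2}\pi.$$
Bernstein's inequality gives $\|\varphi_N^{(4)}\|\le n^4$. By the Taylor formula,
$$\varphi_N(\tau)\ge\frac{n^2\tau^2}\pi\Big(1-\frac8{\sqrt s}-\frac{n^2\tau^2}7\Big)>0.$$
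Next, $\chi(\theta)\le(k\sin\theta)^{-2}\le1/s$, and Bernstein's inequality gives $1-\chi(\tau)\le2k^2\tau^2\le8n^2\tau^2/s$. Thus
$$G(\theta,\tau)\ge\Big(1-\frac9s\Big)\varphi_N(\tau)-\frac{8n^2\tau^2}{s^2},$$
which proves the claim. □

The last lemma applies to systems which are exact for a single polynomial.

**Lemma 2.5.** *Consider a system in $F$ which is exact for a polynomial $H\neq0$. Let $K^{(j)}$ be the sum of the $|\beta_i|$ over the functions $e_i$ which are non constant on $[x_j,x_{j+1}]$. There is a point $\xi_j$ of this subinterval such that*
$$K^{(j)}\ge\frac{(x_{j+1}-x_j)^2\,|H''(\xi_j)|}{16\|H\|}.\tag{2.8}$$
*If $H=S_n$ and the subinterval contains three consecutive points $X(l\pi/n)$, $0\le l\le n$, then $K^{(j)}\ge1$. This holds in particular when $2\tau_j\ge3\pi/n$.*

*Proof.* Take $u<w$ in the subinterval, $0<y<1$ and $v=(1-y)u+yw$. Put $Df=(1-y)f(u)+yf(w)-f(v)$. This form vanishes on functions which are affine on the subinterval, and $|D(H\circ e_i)|\le2\|H\|$. So (2.1) gives $|DH|\le2\|H\|K^{(j)}$.

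If $u,v,w$ are the endpoints and the midpoint, then $DH=\frac18(x_{j+1}-x_j)^2H''(\xi_j)$ for some $\xi_j$. If they are three consecutive points $X(l\pi/n)$, then $|DS_n|=2$, while $\|S_n\|=1$. □

*Proof of Theorem 2.1.* **The upper bound.** By (2.5) and the Cauchy–Schwarz inequality, $\tau_j^2\le\frac h4\int_{x_j}^{x_{j+1}}\frac{dz}{z(1-z)}$. So for any node $\delta\in(0,1/2]$,
$$\sum_{[x_j,x_{j+1}]\subset[\delta,1-\delta]}\tau_j^2\le\frac h2\log\frac1\delta.\tag{2.9}$$

Suppose first that $m<2n^2$, and use Lemma 2.3(i) on all subintervals. By convexity, $\tau_0=\tau_{m-1}=\arcsin\sqrt h\le\frac\pi4\sqrt{2h}$. Lemma 2.1 and (2.9) with $\delta=h$ give a system with
$$K\le\frac{n^2h}\pi\Big(\frac{\pi^2}4+\frac12\log(2n^2)\Big)\le\frac{n^2h}\pi(\log n+3).$$

Suppose next that $m\ge2n^2$. Put $J=\lfloor m/(2n^2)\rfloor$ and $\delta=Jh$, so that $\frac1{4n^2}\le\delta\le\frac1{2n^2}$. Use Lemma 2.3(ii) on the first $J$ and the last $J$ subintervals, and Lemma 2.3(i) on the others. Then
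$$K\le\frac43n^4h\delta+\frac{n^2h}{2\pi}\log\frac1\delta\le\frac{n^2h}\pi\Big(\frac{2\pi}3+\log2+\log n\Big)\le\frac{n^2h}\pi(\log n+3).$$

In both cases, using Lemma 2.3(ii) everywhere gives $r\le m(n-1)$ and multiplies the bound by at most $4$. This proves a).

**The lower bound for $P^n$.** Let $M=10m/n^2\ge1$, and consider the indices $M\le j\le m/2-1$. Since $\sin^2t=4X(t)(1-X(t))$, one has $2jh\le\sin^2\theta_j\le4(j+1)h$. Together with $h=\sin\theta_j\sin\tau_j$, this gives
$$\frac h{4(j+1)}\le\tau_j^2\le\frac{\pi^2h}{8j},\qquad(n\sin\theta_j)^2\ge\frac{20j}M,\qquad n^2\tau_j^2\le\frac C{Mj}\le C\Big(\frac Mj\Big)^{1/4}.$$
Lemma 2.4 yields
$$\kappa_n(x_j,x_{j+1})\ge\frac{n^2h}{4\pi}\Big(\frac1{j+1}-\frac{CM^{1/4}}{j^{5/4}}\Big).$$
The sum of the brackets over these indices is at least $\log(m/M)-C$, hence at least $2\log n-C$. This remains true if there is no such index, because $m/M$ is then bounded. The subintervals symmetric to these with respect to $1/2$ have angles $(\pi-\theta_j,\tau_j)$ and satisfy the same bound. Lemma 2.1 gives the first inequality of (2.3).

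**The lower bound for $S_n$.** Enlarging $C$, we may assume $n\ge5$. For a system in $E_h$ one has $K=\sum_jK^{(j)}$. Moreover
$$h|S_n''(\xi_j)|\ge\int_{x_j}^{x_{j+1}}\big(|S_n''|-h|S_n'''|\big)\,dx .$$
Take the node $\delta=\lceil m/n^2\rceil h\in[n^{-2},11n^{-2}]$. By (2.8),
$$K\ge\frac h{16}\int_\delta^{1-\delta}\big(|S_n''|-h|S_n'''|\big)\,dx.\tag{2.10}$$
Write $\delta=X(\eta)$ with $0<\eta<\pi/2$, so that $2/n\le\eta\le C/n$. For $\eta\le t\le\pi-\eta$ one has $n\sin t\ge1$, and differentiation of $S_n(X(t))=\cos nt$ gives
$$S_n''(X(t))=-\frac{4n^2\cos nt}{\sin^2t}+\frac{4n\sin nt\cos t}{\sin^3t},\qquad|S_n'''(X(t))|\le\frac{Cn^3}{\sin^3t}.$$
Since $dx=\frac12\sin t\,dt$, one gets $h\int_\delta^{1-\delta}|S_n'''|\,dx\le Chn^4\le Cn^2$. Since $|\cos|$ has mean value $2/\pi$, one also gets
$$\int_\delta^{1-\delta}|S_n''|\,dx\ge4n^2\int_\eta^{\pi/2}\frac{|\cos nt|}t\,dt-Cn^2\ge\frac8\pi n^2\log n-Cn^2.$$
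Substitution in (2.10) completes the proof of b).

**Coarse subdivisions.** If $m<n^2/10$, then $h>\pi^2/n^2\ge X(2\pi/n)$. The first subinterval contains $X(0)$, $X(\pi/n)$ and $X(2\pi/n)$, so Lemma 2.5 gives c). The estimates of the thresholds follow from a), b) and c). □

## 3. Other subdivisions and other basis functions

### 3.1. Non uniform subdivisions

The logarithm in Theorem 2.1 is due to the uniform subdivision. It disappears for the *Chebyshev subdivision* $x_j=X(j\pi/m)$, which is asymptotically optimal.

**Theorem 3.1.** *On the Chebyshev subdivision there is a system in $E$, exact on $P^n$, with $r\le2m(n-1)$ and $K\le\pi n^2/(4m)$. The least $m$ for which some subdivision carries a contractive system in $E$ exact on $P^n$ is $(\frac\pi4+o(1))n^2$ as $n\to\infty$.*

*Proof.* For the Chebyshev subdivision $\tau_j=\pi/(2m)$, so the first claim follows from Lemmas 2.1 and 2.3(i).

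Conversely, consider a subdivision which carries a contractive system in $E$ exact on $P^n$. Then $\sum_j\kappa_n(x_j,x_{j+1})<1$ and $\sum_j\tau_j=\pi/2$. Lemma 2.5 gives $\tau_j<5/n$ for all $j$. Fix a small $\varepsilon>0$ and let $n\to\infty$. The estimates below are uniform with respect to the subdivision.

The indices with $\sin\theta_j<n^{-1/2}$ contribute $O(n^{-1/2})$ to $\sum\tau_j$.

Consider next an index with $\sin\theta_j\ge n^{-1/2}$ and $n\tau_j>\varepsilon$. The integer $n'=\lfloor\varepsilon/\tau_j\rfloor$ lies between $\varepsilon n/5-1$ and $n$. One has $n'\tau_j\to\varepsilon$ and $n'\sin\theta_j\to\infty$. For $\varepsilon$ small and $n$ large, Lemma 2.4 gives $\kappa_n\ge\kappa_{n'}\ge\varepsilon^2/4$ on this subinterval. So there are at most $4/\varepsilon^2$ such indices, and they contribute $o(1)$ to $\sum\tau_j$.

The remaining $\tau_j$ have sum $\pi/2-o(1)$. Lemma 2.4 and the Cauchy–Schwarz inequality, applied to these indices, give
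$$1>\big(1-C\varepsilon^2-o(1)\big)\frac{n^2}\pi\cdot\frac{(\pi/2-o(1))^2}m.$$
Since $\varepsilon$ is arbitrary, $m\ge(\frac\pi4-o(1))n^2$. □

### 3.2. Basis functions in $F$

Després and Ancellin conjectured that replacing $E_h$ by $F_h$ improves the contraction constant [6, Section 4]. The difficulty is that the continuity of the $e_i$ now couples the subintervals. For every polynomial $H$ of degree at least $2$, summation of (2.8) gives
$$\liminf_{m\to\infty}\,mK_m(H)\ge\frac1{16\|H\|}\int_0^1|H''|\,dx>0.$$
So the best constant in $E_h$ is exactly of order $m^{-1}$. The next theorem reaches the order $m^{-2}$ in $F_h$. This proves the conjecture for every such $H$ and all large $m$.

**Theorem 3.2.** *a) On the uniform subdivision there is a system in $F_h$, exact on $P^n$, with $K\le36n^4/m^2$. Every system in $F_h$ exact for $S_n$ has $K\ge n^4/(27m^2)$ if $m\ge n^2$, and $K\ge1$ if $m<n^2/10$.*

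*b) On the Chebyshev subdivision there is a system in $F$, exact on $P^n$, with $K\le9\pi^2n^2/m^2$. On any subdivision with $m\le n/3$, every system in $F$ exact for $S_n$ has $K\ge1$.*

*Proof.* For an arbitrary subdivision put
$$\gamma=2\max_j\,\min\big(n^4(x_{j+1}-x_j)^2,\ n^2\tau_j^2\big).$$
We construct a system with $K\le18\gamma$, which gives both upper bounds.

For $Q\in\mathcal Q_n$ set $\widetilde Q(a,b)=Q(a,b)-Q(a,0)-Q(0,b)$. The polynomial $Q$ and its gradient vanish on the diagonal, and $\partial_a\partial_bQ=\partial_a\partial_b\widetilde Q$. Hence
$$Q(x_j,x_{j+1})=-\iint_{x_j<a<b<x_{j+1}}\partial_a\partial_b\widetilde Q\;da\,db.$$
The inequalities of Markov and Bernstein, applied in each variable, give
$$|\partial_a\partial_b\widetilde Q(a,b)|\le\min\Big(4n^4,\ \frac{n^2}{\sqrt{a(1-a)b(1-b)}}\Big)\|\widetilde Q\|.$$
With (2.5) one gets $|Q(x_j,x_{j+1})|\le\gamma\|\widetilde Q\|$. So $\widetilde Q\mapsto Q(x_j,x_{j+1})$ is a well defined linear form of norm at most $\gamma$. Apply the representation theorem and separate the positive and negative weights. Since $\widetilde Q(0,0)=0$, mass can be added freely at $(0,0)$. One obtains finitely supported probability measures $\mu_j^\pm$ on $I^2$ such that
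$$Q(x_j,x_{j+1})=\gamma\int\widetilde Q\,d\mu_j^+-\gamma\int\widetilde Q\,d\mu_j^-\qquad(Q\in\mathcal Q_n).\tag{3.1}$$

We now glue these local formulas. Let $\Lambda$ be one of the three residue classes modulo $3$ in $\{0,\dots,m-1\}$. Given points $(a_j,b_j)\in I^2$ for $j\in\Lambda$, define $u,v\in F$ by their nodal values: $u(x_j)=a_j$ and $v(x_{j+1})=b_j$ for $j\in\Lambda$, all other nodal values being zero. Then $u+v\in F$. Consider the three terms
$$(1,u+v),\qquad(-1,u),\qquad(-1,v).\tag{3.2}$$
For $j\in\Lambda$, their contribution to the right hand side of (2.4) is $\widetilde Q(a_j,b_j)$. For $j\notin\Lambda$, one of the functions $u,v$ vanishes on $[x_j,x_{j+1}]$, so the contribution is zero.

For each class $\Lambda$ and each sign, average (3.2) with respect to the finitely supported measure $\bigotimes_{j\in\Lambda}\mu_j^\pm$, and multiply by $\pm\gamma$. The union of these six families has constant at most $6\cdot3\gamma$. By (3.1) it satisfies (2.4), so it is exact on $P^n$.

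For the lower bounds we use Lemma 2.5 and $K\ge\max_jK^{(j)}$. The Markov inequality gives $\|S_n'''\|\le\frac25n^2S_n''(0)$. So if $h\le n^{-2}$, then $S_n''\ge\frac35S_n''(0)\ge\frac35n^4$ on $[0,h]$, and (2.8) gives $K\ge\frac3{80}n^4h^2\ge n^4h^2/27$. The case $m<n^2/10$ is treated as in Theorem 2.1 c). Finally, if $m\le n/3$, some subinterval has $2\tau_j\ge\pi/m\ge3\pi/n$, so $K\ge1$. □

Table 3.1 collects the results.

| | uniform subdivision | best subdivision |
|---|---|---|
| basis functions in $E$ | $\frac1\pi n^2\log n+O(n^2)$ | $(\frac\pi4+o(1))n^2$ |
| basis functions in $F$ | between $n^2/10$ and $6n^2+1$ | between $n/3$ and $3\pi n+1$ |

TABLE 3.1. Number of subintervals needed for a contractive system exact on $P^n$.

## 4. Application to Neural Networks

In [6] the fixed point iterations for (2.1) are implemented as ReLU networks in which the coefficients $\beta_i$ change with $H$. With the systems above, the hidden layers are built once for the whole space $P^n$.

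Fix a contractive system exact on $P^n$, and set $\mathcal Hf=\sum\beta_i\,f\circ e_i$. This operator has norm at most $K$ on $C^0(I)$. Let $\psi_0,\dots,\psi_m$ be the nodal basis of $V$, and define
$$\Phi_{j,k}=\sum_{p=0}^{k-1}\mathcal H^p\psi_j,\qquad A_kf=\sum_{j=0}^m(f-\mathcal Hf)(x_j)\,\Phi_{j,k}.$$
Each function of $V$ is a ReLU network with one hidden layer. So the $m+1$ functions $\Phi_{j,k}$ are computed by a network with $k$ hidden layers which does not depend on $f$. Only the $m+1$ output weights depend on $f$, and they do so linearly.

**Proposition 4.1.** *For all $f\in C^0(I)$, $H\in P^n$ and $k\ge1$,*
$$\|f-A_kf\|\le\frac2{1-K}\|f-H\|+K^k\|H\|.$$

*Proof.* Nodal interpolation has norm $1$, so $\|A_k\|\le(1+K)/(1-K)$. Since $H-\mathcal HH\in V$, the sum defining $A_kH$ telescopes to $H-\mathcal H^kH$. It remains to write $f-A_kf=(\mathrm{Id}-A_k)(f-H)+\mathcal H^kH$. □

For example, take a uniform subdivision with $m\ge\frac2\pi n^2(\log n+3)$. Then the same $m+1$ functions $\Phi_{j,k}$ approximate every element of $P^n$ with relative error at most $2^{-k}$. As in [6], the width of the direct implementation grows exponentially with $k$, and we make no claim of optimal network size.

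## 5. Last remarks

The constant $1/\pi$ is proved optimal for systems exact on the whole of $P^n$. For systems adapted to one polynomial, Theorem 2.1 determines the order of $\max_{H\in P^n}m_*(H)$, but only places its ratio to $n^2\log n$ asymptotically between $1/(2\pi)$ and $1/\pi$. The exact constant for this second problem remains open.

The constants in Theorem 3.2 have not been optimized. The gluing loses a fixed factor, and a sharp result in $F$ would require a finer treatment of the coupling between subintervals.
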